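# The Measurement Complexity of Non-convex Compressed Sensing with the Sum-of-Squares Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact $\ell_q$ minimization with $q<1$ stably recovers $s$-sparse vectors in $\mathbb R^n$ from $O(s\log n)$ random measurements. Soma and Yoshida showed that a sum-of-squares relaxation does so from $O(s^{2/q}\log n)$ Rademacher measurements. We ask how many measurements the sum-of-squares relaxation of $\ell_q$ minimization really needs, and show that the answer is
$$s\,(s\log n)^{1-q/2}.$$
For $s\ge\log^3n$, this many suffice at degree $2/q$. No constant degree does better. The lower bound matches up to a constant factor when $s\le\exp(c\sqrt{\log n})$, and up to a factor $s^{o(1)}$ when $s=n^{o(1)}$. Thus decreasing $q$ helps the exact program but costs its relaxation a polynomial factor. The lower bound rests on a short subsampling lemma for pseudodistributions.

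## 1 Introduction

In compressed sensing we observe $y=Ax$ for a known matrix $A\in\mathbb R^{m\times n}$ and want to reconstruct a nearly sparse vector $x$. For $0<q\le1$, let
$$\sigma_s(x)_q=\min\{\|x-x'\|_q : \|x'\|_0\le s\}.$$
A recovery scheme is *stable* in $\ell_q$ if its output $\bar z$ always satisfies $\|\bar z-x\|_q^q=O(\sigma_s(x)_q^q)$. The standard candidate is
$$(P_q)\qquad \text{minimize } \|z\|_q^q\quad\text{subject to } Az=y .$$
With $O(s\log(n/s))$ Gaussian or Rademacher measurements, its solution is stable for every $q$ [8, 9]. For exact recovery from Gaussian measurements, $O(s+qs\log(n/s))$ suffice [4], so a smaller $q$ helps. For $q<1$, however, the program is non-convex. Soma and Yoshida proposed to relax it by the sum-of-squares (SoS) method.

**Theorem 1.1 ([18]).** *Let $q=2^{-k}$ be fixed, and let $A$ be a Rademacher matrix with $m=\Theta(s^{2/q}\log n)$ rows. With probability close to one, an SoS relaxation of $(P_q)$ with additional constraints gives polynomial-time stable recovery of all $x\in[-1,1]^n$, up to a small additive error.*

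For $q=1/2$, this uses about $s^4$ measurements where the exact program uses about $s$. How much of this loss is caused by the relaxation, and can a higher degree remove it? We show that the correct exponent is $2-q/2$, which is $7/4$ for $q=1/2$. Put
$$m_*=s\,(s\log n)^{1-q/2}.$$

**Theorem 1.2 (main theorem, informal version).** *Let $1/q\ge2$ be an integer, let $s\ge\log^3n$, and let $A$ be an $m\times n$ Rademacher matrix. The following hold with high probability.*

1. *If $m\ge Cm_*$, the degree-$2/q$ relaxation of $(P_q)$ has value $\|x\|_q^q$ for every $s$-sparse $x$, and rounding it gives stable recovery of every $x$. Here $C$ is an absolute constant.*
2. *For every degree $d$ and every $\kappa>0$ there is $c>0$ with the following property. If $s\le\exp(c\sqrt{\log n})$ and $m\le cm_*$, then the degree-$d$ relaxation has value at most $\kappa\|x\|_q^q$ for a fixed $s$-sparse $x\ne0$. For small fixed $\epsilon>0$, the same holds if $s\le n^{c\epsilon}$ and $m\le s^{-\epsilon}m_*$.*

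The exponent stays below 2, whereas the one in Theorem 1.1 is unbounded as $q\to0$. It also stays above $3/2$, so the relaxation needs polynomially more measurements than basis pursuit, which is $(P_1)$. The theorem concerns the power of the relaxation. Stable recovery in $\ell_q$ is itself easy from $O(s\log n)$ measurements (Remark 3.1).

### 1.1 Sum of Squares Method

Throughout, $q=1/K$ for a positive integer $K$.

**Definition 1.1.** A *degree-$d$ pseudodistribution* is given by a linear functional $\widetilde{\mathbf E}$ on polynomials of degree at most $d$, with $\widetilde{\mathbf E}1=1$ and $\widetilde{\mathbf E}P^2\ge0$. It *satisfies* a system of constraints if

- $\widetilde{\mathbf E}[hP]=0$ for each equation $h=0$, and
- $\widetilde{\mathbf E}[g_1\cdots g_rP^2]\ge0$ for any inequalities $g_1\ge0,\dots,g_r\ge0$ of the system,

whenever the product has degree at most $d$.

Finding a pseudodistribution is a semidefinite program of size $n^{O(d)}$. As in [18], we ignore numerical precision.

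We represent $|z_j|^q$ by a variable $t_j$, using the system
$$\mathcal A_0=\{t_j\ge0,\quad t_j^K\pm z_j\ge0,\quad t_j^{2K}=z_j^2 \;:\; j\in[n]\}.$$
The relaxation of $(P_q)$ is
$$\mathcal A(y,B)=\mathcal A_0\cup\Big\{Az=y,\ \sum_jt_j\le B\Big\}.$$
Its *value* $\mathrm{val}_d(y)$ is the infimum of those $B$ for which some degree-$d$ pseudodistribution satisfies $\mathcal A(y,B)$. It can be found by binary search.

Our lower bound also allows *local extensions*. These may add any variables that are functions of a single coordinate $z_j$. They may also add any constraints that hold for all $z\in\mathbb R^n$ and involve at most $d$ coordinates each. The variables $|z_j-b|^q$ and the triangle inequalities of [18, Section 3] form such an extension.

### 1.2 Proof Outline

The upper bound follows the plan of [18]. We identify a null space property for pseudodistributions, show that it implies recovery, and verify it for random matrices.

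The exponent is easiest to see from the lower bound. The following calculation is only motivation, and it ignores logarithms. Let $x$ be the indicator vector of a set $S$ of size $s$. Split $S$ into groups of constant size $T$, and move the mass of each group to a random member. This preserves the mean and lowers the objective from $s$ to $sT^{q-1}$. It leaves a residual, which we want to cancel using $k$ other columns, each with coefficient $M$.

Suppose we could choose these columns freely from $\{\pm1\}^m$. An observer who sees only a few of them can notice two things.

- Their entries have correlation about $-1/k$ in each of $m$ rows. This is invisible if $k\gtrsim\sqrt m$.
- Their variance is raised by about $m/(kM)^2$ in $s$ directions. This is invisible if $(kM)^2\gtrsim m\sqrt s$.

The cheapest invisible choice is $k=\sqrt m$ and $M=s^{1/4}$. It costs $kM^q=\sqrt m\,s^{q/4}$, which is less than $s$ exactly when $m<s^{2-q/2}$. Section 5 turns this ideal distribution into a pseudodistribution over the actual columns of $A$.

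### 1.3 Technical Contributions

**A quadratic null space property.** The pseudo robust null space property (PRNSP) of [18] is linear in the variables $t_j$, and it is imposed through exponentially many extra constraints. Our version is homogeneous of degree two in $z$. It follows from $\mathcal A_0$ alone.

**Second-order coherence.** Ordinary coherence gives only about $s^2$ measurements. To go below this we use the inner products of the vectors $A_S^{\top}a_j$, where the $a_j$ are the columns of $A$. For every $S$, these are small outside $O(s)$ exceptional columns.

**Subsampling.** Strict positivity on low-degree functions survives when each variable is restricted to a random sample of its values. We prove this one variable at a time, by applying matrix concentration to a Schur complement.

**Exact equations.** Subsampling needs strict positivity, which the equation $Az=y$ rules out. We therefore leave a small random residual and shrink it through several layers of columns. We then absorb it exactly with coordinates of negligible $\ell_q$ cost.

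### 1.4 Related work

Convex relaxations for certifying the null space property are studied in [5, 12]. They must handle all supports at once, and the known certificates stop near $m=s^2$. Evidence that this barrier is computational appears in [6]. For recovery the certificate may depend on the support, and this allows an exponent below 2. Entrywise bounds on Gram matrices, which we use in Section 4, are standard in sparse PCA [3].

The closest lower bounds are those for sparse PCA [13, 16] and for planted affine planes [10]. The results of [10, 16] reach polynomial degree, using pseudocalibration [2] and graph matrices. We borrow from pseudocalibration the idea of truncating the density of a planted distribution. Our positivity argument is different and much shorter, but it needs $n$ to be a large power of $s$, depending on the degree.

Lemma 5.2 extends Grigoriev's knapsack pseudodistribution [11] to several equations, using harmonic polynomials as in [7]. Lemma 5.3 is an instance of the symmetrization of Minsky and Papert [14].

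Two cases remain outside our lower bound. It does not treat all constant degrees when $s$ is a fixed power of $n$. It also does not cover the non-local, matrix-dependent constraints (4.6) of [18].

### 1.5 Organization

Section 2 collects standard facts. Section 3 derives recovery from the quadratic PRNSP, and Section 4 establishes that property for Rademacher matrices. Section 5 proves the lower bound.

## 2 Preliminaries

"With high probability" means with probability $1-o(1)$ as $n\to\infty$. We assume $4s\le n$. Unmarked norms are Euclidean, $L^2$ or operator norms. We write $P\preceq Q$ if $\widetilde{\mathbf E}P\le\widetilde{\mathbf E}Q$ for every degree-$2K$ pseudodistribution satisfying the system under discussion.

**Lemma 2.1 (classical).** *A nonnegative binary form is a sum of squares. A polynomial in $t$ of degree at most $2K$ that is nonnegative for $t\ge0$ equals $\Sigma_0+t\Sigma_1$, where $\Sigma_0,\Sigma_1$ are sums of squares and both terms have degree at most $2K$. Consequently, a binary form of degree $2K$ that is nonnegative for $t,u\ge0$ equals $\Sigma_0+tu\Sigma_1$.*

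**Lemma 2.2.** *For affine forms $w_1,\dots,w_r$, we have $(\sum_iw_i)^{2K}\preceq r^{2K-1}\sum_iw_i^{2K}$. Under $\mathcal A_0$, for every $b\in\mathbb R$,*
$$\pm z_iz_j\preceq t_i^Kt_j^K,\qquad (|b|^q-t_j)^{2K}\preceq(z_j-b)^2 .$$

*Proof.* Let $\bar w$ be the average of the $w_i$. The binary form $w_i^{2K}-\bar w^{2K}-2K\bar w^{2K-1}(w_i-\bar w)$ is nonnegative. Summing over $i$ gives the first claim.

For the second, add $(t_i^K+z_i)(t_j^K\mp z_j)$ and $(t_i^K-z_i)(t_j^K\pm z_j)$.

For the third, Lemma 2.1 gives $(|b|^q-t_j)^{2K}\preceq(t_j^K-|b|)^2$. Modulo $t_j^{2K}=z_j^2$, we have $(z_j-b)^2-(t_j^K-|b|)^2=2(|b|t_j^K-bz_j)\succeq0$. ∎

**Lemma 2.3.** *The following hold with absolute constants $C,c>0$.*

(a) *([20]) Let $A\in\{\pm1/\sqrt m\}^{m\times n}$ be uniformly random, with $m\ge Cr\log n$. With high probability, $\|A_U^\top A_U-I\|\le C\sqrt{r\log n/m}$ for all $|U|\le r$. Also, if $a'/a\to\infty$, all singular values of a random $a\times a'$ sign matrix are $(1+o(1))\sqrt{a'}$ with probability $1-o(1)$.*

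(b) *(Hanson–Wright [17]) For independent random sign vectors $g,g'$ and a matrix $Q$,*
$$\Pr[|g^\top Qg'|>u]\le2\exp\big(-c\min\{u^2/\|Q\|_F^2,\ u/\|Q\|\}\big).$$

(c) *(Matrix Hoeffding [19]) The average of $N$ i.i.d. symmetric $\nu\times\nu$ matrices of norm at most $R$ is within $\epsilon$ of its mean, except with probability $2\nu\exp(-N\epsilon^2/(32R^2))$.*

(d) *(Bonami; see [15]) A polynomial $h$ of degree at most $d$ on the Boolean cube satisfies $\|h^2\|\le3^d\|h\|^2$.*

## 3 Signal Recovery Based on the Quadratic PRNSP

**Definition 3.1.** A matrix $A$ has the *quadratic PRNSP of order $s$* if, under $\mathcal A_0$,
$$\|v_S\|^2\ \preceq\ 4^{-K}s^{1-2K}\Big(\sum_{j\notin S}t_j\Big)^{2K}+49\,\|Av\|^2$$
for every set $S$ of size $s$ and every $v=z-b$ with $b\in\mathbb R^n$ supported on $S$.

In this section we assume that $A$ has the quadratic PRNSP of order $4s$, and that $\|A_U\|^2\le2$ whenever $|U|\le s$.

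### 3.1 Bounding the pseudodistribution

Fix $x\in\mathbb R^n$ and $\epsilon\ge0$. Let $\widetilde{\mathbf E}$ have degree $2K$ and satisfy $\mathcal A(Ax,B)$ for some $B\le\|x\|_q^q+\epsilon$. Put $\sigma=\sigma_s(x)_q$ and $\eta=\sigma^q+\epsilon$.

**Lemma 3.1.** *If $|U|=4s$ and $U$ contains the $2s$ largest coordinates of $x$, then*
$$V:=\widetilde{\mathbf E}\|(z-x)_U\|^2\le785\,s^{1-2K}\eta^{2K}.$$

*Proof.* Let $u=\sum_{j\notin U}t_j$ and $\Delta=\sum_{i\in U}(|x_i|^q-t_i)$. The form $e=\Delta+\eta-u$ equals $B-\sum_jt_j$ plus a nonnegative constant. Expanding $(u+e)^{2K}$ therefore gives $u^{2K}\preceq(\Delta+\eta)^{2K}$. By Lemma 2.2,
$$\widetilde{\mathbf E}\Delta^{2K}\le(4s)^{2K-1}V,\qquad \widetilde{\mathbf E}u^{2K}\le2^{2K-1}\big((4s)^{2K-1}V+\eta^{2K}\big).\tag{3.1}$$

The entries of $x$ outside $U$ have magnitude at most $\sigma s^{-K}$, and hence $\|x_{\bar U}\|_1\le\sigma s^{1-K}$. Cut $x_{\bar U}$ into pieces of size $s$ in decreasing order of magnitude. This gives
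$$\|Ax_{\bar U}\|\le\sqrt2\big(\sqrt s\,\|x_{\bar U}\|_\infty+\|x_{\bar U}\|_1/\sqrt s\big)\le\sqrt8\,s^{1/2-K}\sigma .$$

Now apply Definition 3.1 to $v=z-x_U$, for which $Av=Ax_{\bar U}$. Since $\sigma\le\eta^K$, we obtain
$$V\le\tfrac12V+\tfrac12(4s)^{1-2K}\eta^{2K}+392\,s^{1-2K}\eta^{2K}.\qquad∎$$

### 3.2 Rounding

Let $\hat z=\widetilde{\mathbf E}z$. We output the vector $\bar z$ that keeps the $2s$ largest coordinates of $\hat z$.

**Theorem 3.1.** *We have $\|\bar z-x\|_q^q\le120(\sigma_s(x)_q^q+\epsilon)$. If $x$ is $s$-sparse, then $\mathrm{val}_{2K}(Ax)=\|x\|_q^q$.*

*Proof.* Let $S$ and $\hat S$ index the $2s$ largest coordinates of $x$ and $\hat z$, and choose $U\supseteq S\cup\hat S$ of size $4s$. Since $\|(\hat z-x)_U\|^2\le V$, Hölder's inequality gives
$$E:=\|(\hat z-x)_U\|_q^q\le(4s)^{1-q/2}V^{q/2}\le57\eta .$$
By the choice of $\hat S$, we have $\|\hat z_{U\setminus\hat S}\|_q^q\le\|\hat z_{U\setminus S}\|_q^q\le E+\sigma^q$. Hence
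$$\|\bar z-x\|_q^q\le E+\|\hat z_{U\setminus\hat S}\|_q^q+\sigma^q\le2E+2\sigma^q.\tag{3.2}$$

Suppose that $x$ is $s$-sparse and $B\le\|x\|_q^q$. Then $V=0$, so $\widetilde{\mathbf E}\Delta^{2K}=0$ by (3.1). The tangent-line inequality used in Lemma 2.2 gives $(\widetilde{\mathbf E}\Delta)^{2K}\le\widetilde{\mathbf E}\Delta^{2K}$, so $\widetilde{\mathbf E}\Delta=0$. Thus $B\ge\widetilde{\mathbf E}\sum_{i\in U}t_i=\|x\|_q^q$. The point mass at $x$ attains this value. ∎

**Remark 3.1.** With $O(s\log n)$ measurements, the basis pursuit solution $\hat z$ satisfies $\|\hat z-x\|_1=O(\sigma_{2s}(x)_1)=O(s^{1-K}\sigma)$ [9]. Then $E=O(\sigma^q)$, and (3.2) shows that thresholded basis pursuit is stable in $\ell_q$.

## 4 Establishing the Quadratic PRNSP

In this section $A$ has independent entries $\pm1/\sqrt m$ and columns $a_j$. For a large absolute constant $C_0$, put
$$\mu=C_0\sqrt{\frac{\log n}m},\qquad\delta=C_0\sqrt{\frac{s\log n}m},\qquad\gamma=C_0\frac{\sqrt{s\log n}}m .$$

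**Lemma 4.1.** *If $s\ge\log n$ and $\delta\le1/2$, then the following hold with high probability.*

1. *$|\langle a_i,a_j\rangle|\le\mu$ for all $i\ne j$.*
2. *$\|A_U^\top A_U-I\|\le\delta$ for all $|U|\le3s$.*
3. *For every $S$ of size $s$, there is a set $S'$ disjoint from $S$, with $|S'|\le2s$, such that $|\langle A_S^\top a_i,A_S^\top a_j\rangle|\le\gamma$ for all distinct $i,j\notin S\cup S'$.*

*Proof.* Items 1 and 2 follow from Lemma 2.3(a).

For item 3, fix $S$ and condition on a value of $A_S$ with $\|A_S\|^2\le2$. The matrix $Q=A_SA_S^\top$ has $\|Q\|\le2$ and $\|Q\|_F\le2\sqrt s$. Call a pair $i,j\notin S$ *bad* if $|a_i^\top Qa_j|>\gamma$. By Lemma 2.3(b), a pair is bad with probability at most $n^{-4}$. Disjoint pairs are independent.

So the probability that some $S$ with $\|A_S\|^2\le2$ has $s$ disjoint bad pairs is at most $n^s\cdot n^{2s}\cdot n^{-4s}$. Outside this event, let $S'$ be the vertex set of a maximal matching of bad pairs. ∎

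Fix $S$ and $v$ as in Definition 3.1, and write
$$w=v_{\bar S}=z_{\bar S},\qquad u=\sum_{j\notin S}t_j,\qquad p=\sum_{j\notin S}t_j^K .$$
Thus $u$ represents $\|w\|_q^q$ and $p$ represents $\|w\|_1$.

**Lemma 4.2.** *Under $\mathcal A_0$, we have $p^2\preceq\|w\|^2/(2\mu)+(2\mu)^{2K-2}u^{2K}$.*

*Proof.* With all indices outside $S$,
$$u\sum_jt_j^{2K-1}-p^2=\sum_{i<j}t_it_j\big(t_i^{K-1}-t_j^{K-1}\big)^2\succeq0 .$$
For real $t,u\ge0$, the cases $t\ge2\mu u$ and $t<2\mu u$ show that
$$ut^{2K-1}\le t^{2K}/(2\mu)+(2\mu)^{2K-2}u^{2K-1}t .$$
By Lemma 2.1, this holds with $\preceq$ for $t=t_j$. Sum over $j\notin S$. ∎

**Theorem 4.1.** *There is an absolute constant $C$ such that, if $s\ge\log^3n$ and $m\ge Cm_*$, then $A$ has the quadratic PRNSP of order $s$ with high probability.*

*Proof.* Note that $m\ge Cs\sqrt{s\log n}\ge Cs\log^2n$. Assume the conclusions of Lemma 4.1, and put
$$a=\widetilde{\mathbf E}\|Av\|^2,\quad V=\widetilde{\mathbf E}\|v_S\|^2,\quad W=\widetilde{\mathbf E}\|w\|^2,\quad Y=\widetilde{\mathbf E}p^2,\quad Z=(2\mu)^{2K-2}\,\widetilde{\mathbf E}u^{2K}.$$

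Let $S''$ be the complement of $S\cup S'$. Then
$$A_S^\top A_Sv_S=A_S^\top Av-A_S^\top Aw_{S'}-A_S^\top Aw_{S''}.$$
By item 2, the squared norm of the left side is $\succeq\|v_S\|^2/4$. The first two terms on the right have squared norms $\preceq2\|Av\|^2$ and $\preceq\delta^2\|w_{S'}\|^2$.

In the squared norm of the third term, the diagonal coefficients are at most $\delta^2$, and the others have magnitude at most $\gamma$. By Lemma 2.2, this squared norm is $\preceq\delta^2\|w_{S''}\|^2+\gamma p^2$. Therefore
$$V\le24a+12\delta^2W+12\gamma Y.\tag{4.1}$$

Item 1 and Lemma 2.2 give $\|w\|^2\preceq\|Aw\|^2+\mu p^2$. Since $Aw=Av-A_Sv_S$, it follows that $W\le2a+4V+\mu Y$. Lemma 4.2 gives $Y\le W/(2\mu)+Z$. Together these yield
$$W\le4a+8V+2\mu Z,\qquad Y\le(2a+4V)/\mu+2Z .$$
Substituting into (4.1),
$$V\le24a+(48\delta^2+24\gamma/\mu)(a+2V)+24(\delta^2\mu+\gamma)Z .$$

Since $m\ge Cs\log^2n$, we have $48\delta^2+24\gamma/\mu\le1/4$ and $\delta^2\mu\le\gamma$. Hence $V\le49a+96\gamma Z$. Finally, for an absolute constant $C_1$,
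$$96\gamma(2\mu)^{2K-2}\le\frac{C_1^K\,s^{1/2}(\log n)^{K-1/2}}{m^K}=\Big(\frac{C_1m_*}m\Big)^Ks^{1-2K}.$$
This is at most $4^{-K}s^{1-2K}$ when $C\ge4C_1$. ∎

Applying Theorem 4.1 with order $4s$, and then Theorem 3.1, gives the upper bound.

**Theorem 4.2 (formal version of Theorem 1.2(1)).** *Let $s\ge\log^3n$ and $m\ge Cm_*$, for a large absolute constant $C$. With high probability, the following holds for all $x\in\mathbb R^n$ and $\epsilon\ge0$. Every degree-$2/q$ pseudodistribution satisfying $\mathcal A(Ax,B)$ with $B\le\|x\|_q^q+\epsilon$ rounds to a vector $\bar z$ with*
$$\|\bar z-x\|_q^q\le120(\sigma_s(x)_q^q+\epsilon).$$
*Moreover, $\mathrm{val}_{2/q}(Ax)=\|x\|_q^q$ whenever $x$ is $s$-sparse.*

For $x\in[-1,1]^n$ and $0<\epsilon<1$, binary search finds such a pseudodistribution with $O(\log(n/\epsilon))$ semidefinite programs of size $n^{O(1/q)}$.

## 5 Violating the PRNSP

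Scaling $A$ does not change the relaxation, so from now on its entries are $\pm1$.

We work on products of finite sets, with the uniform measure $\mathbf E$. The factors are called *blocks*. A scalar or vector-valued function has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ blocks.

**Theorem 5.1.** *Fix $q$, integers $d,T\ge2$, and $\kappa>0$. There is $c>0$ with the following property. Suppose that $T$ divides $s$ and that*
$$s\ge\log^3n,\qquad2\le\lambda\le s^{1/10},\qquad\log^2s\le c\log\lambda\,\log n,\tag{5.1}$$
*and let $m\le c\lambda^{-2}m_*$. Let $x$ be the indicator vector of a fixed set $S$ of size $s$.*

*With high probability there are a product space, a map $z$ from it to $\mathbb R^n$ in which each coordinate depends on one block, and a linear functional $\widetilde{\mathbf E}$ on functions of degree at most $2d$, such that:*

(a) *$\widetilde{\mathbf E}1=1$, and $\widetilde{\mathbf E}f^2\ge0$ whenever $\deg f\le d$;*

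(b) *$\widetilde{\mathbf E}[(Az-Ax)f]=0$ whenever $\deg f<2d$;*

(c) *at every point, $z_S$ has $s/T$ entries equal to $T$ and all others zero;*

(d) *$\|z_{\bar S}\|_q^q$ is a constant function, with value at most $\kappa s$.*

### 5.1 Subsampling

Let $W$ be a function on a product space whose values are symmetric operators on a Euclidean space $\mathcal H$. We say that $W$ has *margin $\theta$ in degree $d$* if
$$\mathbf E\langle F,WF\rangle\ge\theta\,\mathbf E\|F\|^2$$
for all $\mathcal H$-valued $F$ of degree at most $d$.

To *subsample* a block $\Omega$, draw $g_1,\dots,g_N$ independently and uniformly from $\Omega$. Then replace $\Omega$ by $[N]$, evaluating $W$ at $g_j$ in place of $j$.

**Lemma 5.1.** *Suppose there are $b$ blocks $\Omega_i$, that $\|W\|\le1$ everywhere, and that $W$ has margin $\theta>0$ in degree $d$. Subsample any set of blocks. The result has margin $\theta/2$ in degree $d$, except with probability*
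$$2b\nu\exp\big(-N(\theta/b)^4/20000\big),\qquad\text{where }\nu=\dim\mathcal H\cdot\prod_i\max\{|\Omega_i|,N\}.$$

*Proof.* Put $\epsilon=\theta/(2b)$. We subsample one block at a time and show that each step lowers the margin by at most $\epsilon$. Let $\theta'$ be the current margin, and let $g$ range over the next block.

Let $\mathcal V$ be the space of $\mathcal H$-valued functions of the other blocks that have degree at most $d$. Let $\mathcal V_1\subseteq\mathcal V$ consist of those of degree at most $d-1$, and let $\mathcal V_0$ be its orthogonal complement in $\mathcal V$. A function $F$ of all the blocks has degree at most $d$ exactly when
$$F(g,\cdot)=f_0+f_1(g),\qquad f_0\in\mathcal V_0,\quad f_1(g)\in\mathcal V_1,$$
where $f_0$ does not depend on $g$ and $f_1$ is arbitrary.

Let $Q(g)$ be the compression to $\mathcal V$ of multiplication by $W(g,\cdot)-(\theta'-\epsilon)I$. Then $\|Q(g)\|\le2$, and
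$$\mathbf E_g\langle F(g,\cdot),Q(g)F(g,\cdot)\rangle\ge\epsilon\,\mathbf E\|F\|^2.\tag{5.2}$$
Taking $f_0=0$ and $f_1$ supported on a single value shows that $Q_{11}(g)\ge\epsilon I$ for every $g$. Hence the Schur complement
$$\Sigma(g)=Q_{00}(g)-Q_{01}(g)Q_{11}(g)^{-1}Q_{10}(g)$$
has norm at most $6/\epsilon$. The minimum of $\langle f_0+f_1,Q(g)(f_0+f_1)\rangle$ over $f_1\in\mathcal V_1$ is $\langle f_0,\Sigma(g)f_0\rangle$. Choosing this minimizer for each $g$ in (5.2) gives $\mathbf E_g\Sigma(g)\ge\epsilon I$.

By Lemma 2.3(c), the matrix $\frac1N\sum_j\Sigma(g_j)$ is positive semidefinite, except with probability $2\nu\exp(-N\epsilon^4/1152)$. In that case the sampled version of the left side of (5.2) is nonnegative for all $f_0,f_1(1),\dots,f_1(N)$. This says that the new margin is at least $\theta'-\epsilon$. A union bound over the blocks finishes the proof. ∎

### 5.2 Absorbing a small residual

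Let $\mathcal P_j$ be the space of polynomials of degree at most $j$ in $\omega\in\{\pm1\}^R$. Let $\phi_i=\sum_jb_{ij}\omega_j$, for $i\in[m]$, be orthonormal linear forms with $|b_{ij}|\le\beta$. The next lemma imitates conditioning on $\phi=\xi$, with polynomial dependence on $\xi$.

**Lemma 5.2.** *Suppose that $m^{2d}\beta^2$ is sufficiently small in terms of $d$. There are a subspace $\mathcal H\subseteq\mathcal P_d$ containing $1$, and linear maps $\mathcal L_\xi:\mathcal P_{2d}\to\mathbb R$ and $\Pi_\xi:\mathcal P_d\to\mathcal H$, with the following properties. The two maps are polynomials in $\xi\in\mathbb R^m$ of degrees at most $2d$ and $d$, and*

1. *$\mathcal L_\xi1=1$, and $\mathcal L_\xi((\phi_i-\xi_i)f)=0$ for $f\in\mathcal P_{2d-1}$;*
2. *$\mathcal L_\xi(f^2)=\mathcal L_\xi((\Pi_\xi f)^2)$ for $f\in\mathcal P_d$;*
3. *$|\mathcal L_\xi(h^2)-\|h\|^2|\le O_d(m^{4d}\beta^2)(1+\|\xi\|_\infty)^{2d}\|h\|^2$ for $h\in\mathcal H$.*

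*Proof.* On the monomials $\omega^I$, define $U_i\omega^I=\sum_{j\notin I}b_{ij}\omega^{I\cup\{j\}}$. Multiplication by $\phi_i$ is $U_i+U_i^*$, and
$$(U_i^*U_{i'}-U_{i'}U_i^*)\,\omega^I=\Big(1_{i=i'}-2\sum_{j\in I}b_{ij}b_{i'j}\Big)\omega^I.\tag{5.3}$$
In particular $U_i^*U_i\le U_iU_i^*+I$. By induction on $j$, the norm of $U_i$ on $\mathcal P_j$ is at most $\sqrt{j+1}$.

Let $\mathcal H_j\subseteq\mathcal P_j$ be the common kernel of the $U_i^*$. Its orthogonal complement in $\mathcal P_j$ is $\sum_iU_i\mathcal P_{j-1}$, and $U_if$ differs from $\phi_if$ by terms of lower degree. By induction, every $f\in\mathcal P_j$ can be written as
$$f=\sum_{|\alpha|\le j}\mathrm{He}_\alpha(\phi)\,h_\alpha,\qquad h_\alpha\in\mathcal H_{j-|\alpha|},\tag{5.4}$$
where the $\mathrm{He}_\alpha$ are the orthonormal Hermite polynomials in $m$ variables.

Take $h,h'\in\mathcal H_{2d}$, and expand a monomial in $\phi$ of degree at most $4d$ into words in the $U_i$ and $U_i^*$. Move each $U_i^*$ to the right using (5.3). Each commutator is $1_{i=i'}$ up to an operator of norm $O_d(\beta^2)$. A nonempty word with all adjoints on the right vanishes between $h$ and $h'$. The scalar that remains is Wick's formula for the corresponding Gaussian moment. Hence, for $|\alpha|,|\alpha'|\le2d$,
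$$\mathbf E[\mathrm{He}_\alpha(\phi)\mathrm{He}_{\alpha'}(\phi)\,hh']=1_{\alpha=\alpha'}\langle h,h'\rangle+O_d(\beta^2)\|h\|\|h'\|.\tag{5.5}$$

Let $\Psi$ map $(h_\alpha)_\alpha$ to $f$ as in (5.4), with $j=2d$. By (5.5), $\|\Psi^*\Psi-I\|=O_d(m^{2d}\beta^2)$. So the representation (5.4) is unique. Define
$$\mathcal H=\mathcal H_d,\qquad\mathcal L_\xi f=\sum_\alpha\mathrm{He}_\alpha(\xi)\,\mathbf Eh_\alpha,\qquad\Pi_\xi f=\sum_\alpha\mathrm{He}_\alpha(\xi)\,h_\alpha .$$
By uniqueness, $\mathcal L_\xi(Q(\phi)f)=Q(\xi)\mathcal L_\xi f$ whenever $\deg Q+\deg f\le2d$. This gives items 1 and 2.

For item 3, take $f=h^2$. Since $\|\Psi^{-1}-\Psi^*\|=O_d(m^{2d}\beta^2)$,
$$\mathbf Eh_\alpha=\mathbf E[\mathrm{He}_\alpha(\phi)h^2]+O_d(m^{2d}\beta^2)\|h^2\|.$$
By (5.5) and Lemma 2.3(d), this equals $\big(1_{\alpha=0}+O_d(m^{2d}\beta^2)\big)\|h\|^2$. Multiply by $\mathrm{He}_\alpha(\xi)$ and sum over the $O_d(m^{2d})$ indices $\alpha$. ∎

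### 5.3 The ideal distribution

Put $D=6d$. To *refresh* a set of blocks, choose $j\in\{0,\dots,D\}$ uniformly, choose $j$ of the blocks at random, and replace their values by independent uniform ones.

**Lemma 5.3.** *Let $\pi$ be obtained by refreshing an arbitrary distribution on $b\ge D$ blocks. Every $f\ge0$ of degree at most $D$ satisfies $\mathbf Ef\le(D+1)b^D\,\mathbf E_\pi f$.*

*Proof.* Let $\psi(j)\ge0$ be the expectation of $f$ after exactly $j$ random blocks are replaced, for $0\le j\le b$. The probability that a random $j$-set meets a fixed set $I$ in a prescribed subset is a polynomial in $j$ of degree at most $|I|$. So $\psi$ is a polynomial of degree at most $D$. Lagrange interpolation gives $\mathbf Ef=\psi(b)\le b^D\sum_{j=0}^D\psi(j)$. ∎

Let $\Omega=\{\pm1\}^m$, let $k\ge D$ be even, and let $\alpha\in[-1,1]^m$. We define a distribution $\nu_\alpha$ on $(g_1,\dots,g_k)\in\Omega^k$, independently in each row $i$. First round $k\alpha_i$ to an adjacent even integer, randomly and without bias. Then choose $k$ signs uniformly subject to having that sum. Thus
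$$\Big\|\sum_lg_l-k\alpha\Big\|_\infty\le2.\tag{5.6}$$

**Lemma 5.4.** *Let $p_\alpha$ be the density of any $D$ of the vectors $g_l$ with respect to the uniform measure. Then*
$$\mathbf E[p_\alpha p_{\alpha'}]\le\exp\Big(D\langle\alpha,\alpha'\rangle+O_D\big(\|\alpha\|_4^4+\|\alpha'\|_4^4+m/k^2\big)\Big).$$

*Proof.* In row $i$, the Fourier coefficients of order one equal $\alpha_i$. Comparing sampling with and without replacement shows that those of higher order have magnitude at most $(|\alpha_i|+2/k)^2+D^2/k$. By Parseval's identity, the row contributes a nonnegative factor that is at most
$$1+D\alpha_i\alpha_i'+O_D(\alpha_i^4+\alpha_i'^4+k^{-2}).$$
Multiply over the rows. ∎

We now fix the parameters for Theorem 5.1. Implied constants may depend on $q$, $d$ and $T$. Deleting rows preserves the conclusion, so we assume $m=\lfloor c\lambda^{-2}m_*\rfloor$. By (5.1), $m/(s\log n)\to\infty$ and $m\le s^3$.

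Let $\Lambda=c_1\log n$ for a small constant $c_1$, which is chosen before $c$. Let $k$ be an even integer between $\lambda\sqrt{m/\Lambda}$ and twice that number. Put
$$M_h=(s\Lambda)^{1/4}\lambda^{-h},\qquad R=m^{4d+2},\qquad M_*=R^{-1/q}.$$
Let $H$ be the least integer with $M_H\le M_*$. Then $H=O(\log s/\log\lambda)$.

The *ideal space* has two kinds of blocks.

- There are $s/T$ *signal blocks* $[T]$, one for each group in a partition of $S$ into groups of size $T$. The block selects the coordinate of its group at which $z$ equals $T$. The other coordinates of the group are zero.
- There are $H$ *layers*, each consisting of $k$ *column blocks* $g_{h,l}\in\Omega$.

We count the signal blocks as part of layer 1. The residual after $h$ layers is the degree-one function
$$r_h=A_S(x-z)_S-\sum_{h'\le h}M_{h'}\sum_{l=1}^kg_{h',l}.$$

**Lemma 5.5.** *If $\|A_S\|\le2\sqrt m$, there is a distribution $\pi$ on the ideal space, depending only on $A_S$, such that*

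1. *$\|r_H\|_\infty\le(2D+2)M_H$ on the support of $\pi$;*
2. *every marginal on at most $D$ blocks has density at most $e^{O(\Lambda+\log s)}$;*
3. *$\mathbf E_\pi f\ge e^{-O(H\log s)}\,\mathbf Ef$ for every $f\ge0$ of degree at most $D$.*

*Proof.* We generate the layers in order. Each layer is drawn, then trimmed, then refreshed.

*Drawing layer 1.* For uniform signal blocks, let $v=(x-z)_S$ and $\alpha=A_Sv/(kM_1)$. The groups of $v$ are independent, bounded and centered, and $\|v\|^2\le sT$. Put $\vartheta=m/(kM_1)^2$, so that $\vartheta\le\sqrt{\Lambda/s}$.

Each entry of $A_Sv$ has fourth moment $O(s^2)$. Hence
$$\mathbf E\|\alpha\|_4^4=O(s^2\vartheta^2/m)=O(s\Lambda/m)=o(1).$$
Condition the signal blocks on the event $\|\alpha\|_4\le1$, which has probability at least $1/2$. Then draw the columns of layer 1 from $\nu_\alpha$.

Let $p$ be the density of any $D$ of these columns, averaged over the signal blocks. Since $m/k^2\le\Lambda$, Lemma 5.4 gives
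$$\mathbf Ep^2\le e^{O(\Lambda)}\,\mathbf E_{v,v'}\exp(D\langle\alpha,\alpha'\rangle),$$
where $v,v'$ are independent and unconditioned. For fixed $v'$, we have $\langle\alpha,\alpha'\rangle=\langle v,w\rangle$ with $\|w\|\le4\vartheta\sqrt{sT}$. Hoeffding's lemma, applied to each group, bounds the last expectation by $e^{O(\vartheta^2s)}$. Thus $\mathbf Ep^2\le e^{O(\Lambda)}$.

*Drawing layer $h\ge2$.* Fix the earlier layers. Inductively, $\|r_{h-1}\|_\infty\le(2D+2)M_{h-1}$. Draw the columns from $\nu_\alpha$ with $\alpha=r_{h-1}/(kM_h)$. Here $\|\alpha\|_\infty\le(2D+2)\sqrt{\Lambda/m}\le1$, so $\|\alpha\|_4^4\le\|\alpha\|^2=O(\Lambda)$. By Lemma 5.4, the conditional density $p$ of any $D$ columns again satisfies $\mathbf Ep^2\le e^{O(\Lambda)}$.

*Trimming.* Let $G=2k^D\,\mathbf Ep^2$. By Markov's inequality, the values of a given $D$-tuple of columns have $p>G$ with probability at most $1/(2k^D)$. Condition on the event that this happens for no $D$-tuple of the layer. For $h\ge2$, we do this separately for each value of the earlier layers.

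The event has probability at least $1/2$, so any $D$ columns now have density at most $2G$. In layer 1, including signal blocks raises this bound by at most a factor $T^D$.

*Refreshing.* Finally, refresh the layer. This preserves the density bound. Replacing a column changes each entry of the residual by at most $2M_h$, and replacing a signal block changes it by at most $2T\le2M_1$. Together with (5.6), this gives $\|r_h\|_\infty\le(2D+2)M_h$.

This completes the induction and proves item 1. A set of $D$ blocks meets at most $D$ layers, and multiplying their conditional density bounds proves item 2.

For item 3, apply Lemma 5.3 to layer $H$, conditionally on the earlier layers. The uniform average of $f$ over layer $H$ is again nonnegative and of degree at most $D$. Repeat for layers $H-1,\dots,1$. Each step loses a factor $s^{O(1)}$. ∎

### 5.4 The pseudodistribution

*Proof of Theorem 5.1.* Reserve $R$ columns outside $S$, and let $A_*$ be the matrix they form. By Lemma 2.3(a), with high probability $\|A_S\|\le2\sqrt m$ and $A_*A_*^\top\ge(R/2)I$. Fix such $A_S$ and $A_*$, and put
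$$\phi=(A_*A_*^\top)^{-1/2}A_*\omega,\qquad\xi=(A_*A_*^\top)^{-1/2}r_H/M_*.$$
The forms $\phi_i$ are orthonormal, and Lemma 5.2 applies with $\beta^2=2m/R$.

Let $J(\xi)$ be the symmetric operator on $\mathcal H$ with $\langle h,J(\xi)h\rangle=\mathcal L_\xi(h^2)$. On the support of $\pi$ we have $\|\xi\|\le1$, and so $J(\xi)\ge I/2$. On the whole ideal space, $\|\xi\|$ and $\|J(\xi)\|$ are at most $s^{O(1)}$.

*Positivity on the ideal space.* Let $p_I$ be the marginal density of $\pi$ on a set $I$ of blocks, and let
$$P=\sum_{|I|\le D}\ \sum_{I'\subseteq I}(-1)^{|I\setminus I'|}p_{I'}.$$
This is the orthogonal projection of the density of $\pi$ onto the functions of degree at most $D$. So $\mathbf E[Pf]=\mathbf E_\pi f$ for all such $f$. The number $b$ of blocks is $s^{O(1)}$, and hence $|P|\le e^{O(\Lambda+\log s)}$.

Set $W=P\cdot J(\xi)$. If $F$ is $\mathcal H$-valued of degree at most $2d$, then $\langle F,J(\xi)F\rangle$ has degree at most $6d=D$. Therefore
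$$\mathbf E\langle F,WF\rangle=\mathbf E_\pi\langle F,J(\xi)F\rangle\ge\tfrac12\mathbf E_\pi\|F\|^2\ge e^{-O(H\log s)}\,\mathbf E\|F\|^2 .$$
Thus $W/\max\|W\|$ has margin $\theta=e^{-O(\Lambda+H\log s)}$ in degree $2d$.

*Passing to the columns of $A$.* By (5.1), $H\log s=O(c\log n)$. Choose $c_1$ and $c$ small, and let $N=\lfloor\sqrt n\rfloor$. In the notation of Lemma 5.1, we then have
$$(b/\theta)^4\le n^{1/4},\qquad\log\nu\le s^{O(1)}\le n^{1/8},\qquad s+R+HkN\le n .$$
Assign $N$ unused columns of $A$ to each column block. These are independent uniform elements of $\Omega$, and they are independent of $W$. By Lemma 5.1, with high probability $W$ has positive margin in degree $2d$ on the subsampled space.

From now on, $X$ denotes a uniform point of the subsampled space. The final product space consists of the pairs $(X,\omega)$, with each $\omega_j$ a block. We have already defined $z_S$. Each column block of layer $h$ selects one of its $N$ columns, and we set that coordinate of $z$ to $M_h$. On the reserved columns we set $z=M_*\omega$. All other coordinates are zero. Define
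$$\widetilde{\mathbf E}f=\frac{\mathbf E_X\big[P(X)\,\mathcal L_{\xi(X)}f(X,\cdot)\big]}{\mathbf E_XP(X)}.$$
The denominator is positive, by the margin applied to the constant function $1\in\mathcal H$.

*Verification.* If $\deg f\le d$, then $F(X)=\Pi_{\xi(X)}f(X,\cdot)$ has degree at most $2d$. By Lemma 5.2(2), the numerator of $\widetilde{\mathbf E}f^2$ is $\mathbf E_X\langle F,WF\rangle\ge0$. This proves (a).

For (b), note that
$$Az-Ax=M_*A_*\omega-r_H=M_*(A_*A_*^\top)^{1/2}(\phi-\xi),$$
and apply Lemma 5.2(1). Item (c) holds by construction. Finally, at every point,
$$\|z_{\bar S}\|_q^q=k\sum_{h=1}^HM_h^q+RM_*^q=O\big(\lambda\sqrt{m/\Lambda}\,(s\Lambda)^{q/4}\big)=O\big(\sqrt{c/c_1}\;s\big).$$
This is at most $\kappa s$ for small $c$, which proves (d). ∎

**Theorem 5.2 (formal version of Theorem 1.2(2)).** *Fix $q=1/K<1$, a degree $d\ge2K$, and $\kappa>0$. There is $c>0$ such that, if (5.1) holds and $m\le c\lambda^{-2}m_*$, then for a fixed nonzero $s$-sparse vector $x\in\{0,1\}^n$, with high probability*
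$$\mathrm{val}_d(Ax)\le\kappa\|x\|_q^q .$$
*The same bound holds for every local extension of the relaxation.*

*Proof.* Choose $T$ with $T^{q-1}\le\kappa/2$. Adjusting constants, we may assume that $T$ divides $s$. Apply Theorem 5.1 with $d^2+d$ in place of $d$ and $\kappa/2$ in place of $\kappa$.

Substitute $t_j=|z_j|^q$, and do the same for any added variables. Each variable then depends on one block, and all local equations hold identically. A product of at most $d$ local inequalities is a nonnegative function of at most $d^2$ blocks, so it is the square of a function of degree at most $d^2$. The sum $\sum_jt_j$ is a constant, and it is at most $sT^{q-1}+\kappa s/2\le\kappa s$. Items (a) and (b) now give all the conditions of Definition 1.1. ∎

The two ranges in Theorem 1.2(2) are the cases $\lambda=2$ and $\lambda=s^{\epsilon/3}$. The construction has three further consequences.

- **The PRNSP fails.** Take $T=2$ and $v=z-x$. Then $Av=0$, $|v_i|=1$ on $S$, and $\|v_{\bar S}\|_q^q\le\kappa s$. For small $\kappa$, this violates Definition 3.1, and it violates the PRNSP of [18] with respect to every local system. This holds for $q=1$ as well.
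- **The rounding of [18] fails.** That rounding minimizes $\widetilde{\mathbf E}\|z-\bar z\|_q^q$ over a grid containing $0$. For an optimal pseudodistribution of a local extension, the triangle inequalities give $\|\bar z\|_q^q\le2\widetilde{\mathbf E}\|z\|_q^q\le2\kappa\|x\|_q^q$.
- **A box constraint does not help.** After dividing $x$ and $z$ by $s$, every coordinate lies in $[-1,1]$.

### 5.5 The mean of the pseudodistribution

Even when the value is wrong, the mean $\widetilde{\mathbf E}z$ may be close to $x$. For indicator vectors, this weaker guarantee has its own threshold, $s^{2-q}\log n$.

**Proposition 5.1.** *Fix $q,d,\kappa$, and let $x$ be the indicator vector of a set $S$ of size $s\ge\log^3n$. There are $c,C>0$ such that the following hold with high probability.*

1. *If (5.1) holds and $m\le c\lambda^{-2}s^{2-q}\log n$, then conclusions (a), (b) and (d) of Theorem 5.1 hold with $z_S\equiv0$.*
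2. *If $m\ge Cs^{2-q}\log n$, then every degree-$2K$ pseudodistribution satisfying $\mathcal A(Ax,s)$ has $\|\widetilde{\mathbf E}z-x\|\le\kappa\|x\|$.*

*Proof.* For item 1, take $m$ as large as allowed, so that $m/\Lambda\ge s^{3/4}$. Omit the signal blocks and put $M_h=\sqrt s\,\lambda^{-h}$. Layer 1 now uses the deterministic vector $\alpha=Ax/(kM_1)$.

With high probability, $\|Ax\|^2\le2ms$ and $\|Ax\|_\infty\le2\sqrt{s\log m}$. Hence $\|\alpha\|^2\le2\Lambda$ and $\|\alpha\|_\infty\le1$, so layer 1 can be treated like the later layers in Lemma 5.5. This argument needs no bound on $\|A_S\|$. The rest of the proof is unchanged, and the cost is $O(\lambda\sqrt{m/\Lambda}\,s^{q/2})\le\kappa s$.

For item 2, normalize $A$ as in Section 4 and let $p=\sum_jt_j^K$. Combine $\|z\|^2\preceq\|Ax\|^2+\mu p^2$ with Lemma 4.2 for the empty set. This gives
$$\|\widetilde{\mathbf E}z\|_1^2\le\widetilde{\mathbf E}p^2\le2s/\mu+2(2\mu)^{2K-2}s^{2K}.$$
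With high probability, every $v\in\ker A$ satisfies $\|v\|=O(\mu)\|v\|_1$. This is the standard consequence of the restricted isometry property of order $\Theta(m/\log n)$ [9]. Taking $v=\widetilde{\mathbf E}z-x$ gives
$$\frac{\|\widetilde{\mathbf E}z-x\|}{\|x\|}=O\big(\sqrt\mu+(2\mu s^{1-q/2})^K+\mu\sqrt s\big),$$
which is at most $\kappa$ when $C$ is large. ∎
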